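\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\sep}{\Delta_{\mathrm{sep}}}
\newcommand{\pmin}{\pi^*_{\min}}
\newcommand{\smax}{s_{\max}}
\newcommand{\mom}{\mathrm{mom}}
\newcommand{\step}[1]{\par\medskip\noindent\emph{#1}}

\begin{document}

\begin{center}
{\Large\bf Linear Independence and Sharp Separation Exponents\\[3pt] in Finite Gaussian Mixtures}

\medskip Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Nguyen, Le, Rinaldo and Ho bounded the Hellinger distance between Gaussian location mixtures from below by a Wasserstein distance between their mixing measures, times powers of the minimum separation and the minimum weight. We prove stronger inequalities in terms of one quantity $\kappa$, which measures the linear independence of the component densities. They hold for every configuration in every dimension and in total variation. Their constants are explicit and polynomial in the number $k_*$ of components. For arbitrary configurations, they lower the separation exponent from $4k_*-3$ to $2k_*-2$ and the exponent of the minimum weight from $1$ to $1/2$. Both values are optimal. The inequalities also detect the shape of a cluster: the worst exponent $2s-2$ for $s$ merging centers occurs only if the centers are collinear. When $k_*$ is known and $d\ge2$, we find the exact exponent for almost every cluster, apart from explicit borderline sizes where we find it to within one. It grows like $((d+1)!\,s)^{1/d}$.
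\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n\in\R^d$ be independent observations with density
\[
p_{G_*}(x)=\sum_{j=1}^{k_*}\pi_j^*\,\phi_1(x-\theta_j^*),\qquad G_*=\sum_{j=1}^{k_*}\pi_j^*\delta_{\theta_j^*},
\]
where $\phi_\tau$ is the density of $N(0,\tau I_d)$. The task is to recover the mixing measure $G_*$. We write $\cG_k$ for the probability measures with at most $k$ atoms in the parameter space $\Theta$, and $\widehat G_n$ for a maximum likelihood estimator (MLE) over $\cG_k$. The model is \emph{exact-specified} if $k=k_*$ and \emph{over-specified} if $k>k_*$.

\textbf{From densities to mixing measures.} The density $p_{\widehat G_n}$ converges at a nearly parametric rate in the Hellinger distance $d_H$. To deduce a rate for $\widehat G_n$, one bounds $d_H$ from below by the Wasserstein distance $W_1$, or by $W_2^2$ under over-specification \cite{Ng13,HN16}. The best constants in these inequalities are
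\[
C_1(G_*)=\inf_{G\in\cG_{k_*}\setminus\{G_*\}}\frac{d_H(p_G,p_{G_*})}{W_1(G,G_*)},\qquad
C_2(G_*)=\inf_{G\in\cG_{k}\setminus\{G_*\}}\frac{d_H(p_G,p_{G_*})}{W_2^2(G,G_*)}\quad(k>k_*).
\]
Both degenerate when centers merge, which is why the minimax rates \cite{HK18,WY20,DWYZ23} are slower than the pointwise ones.

\textbf{Known dependence on separation and weight.} Put $\sep=\min_{i\ne j}\|\theta_i^*-\theta_j^*\|$ and $\pmin=\min_j\pi_j^*$. The main theorems of Nguyen, Le, Rinaldo and Ho \cite{NLRH} bound $C_1$ and $C_2$ from below by powers of these two numbers. They treat one cluster, several distant clusters of at most $\smax$ centers each, and arbitrary configurations (Table~\ref{tab}). Their proofs lose a factor at least exponential in $k_*$.

A sequel \cite{NLRH2} allows an unknown common covariance. For weights bounded away from zero, it gives the $W_1$ exponent $2k_*-1$ for arbitrary configurations. It gives $\max\{2\smax-2,2s_{\min}-1\}$, with $s_{\min}$ the smallest cluster size, if the fitted atoms are also assumed to be separated and correctly allocated. Bounds governed by cluster size appear in \cite{PRH} as well. On the line, with weights bounded below, the exponent $2s-2$ for $s$ merging atoms goes back to Wu and Yang \cite{WY20} and, in super-resolution, to Batenkov, Goldman and Yomdin \cite{BGY}.

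\textbf{Known dependence on shape.} The bounds above do not distinguish $s$ points on a line from the vertices of a simplex. Linear algebra does. Singular values govern the method of Hsu and Kakade \cite{HK13} for linearly independent centers, and Gram matrices of exponentials enter recent work on order selection and subspace methods \cite{GN,LZ}. For Fourier data, Hockmann and Kunis \cite{HoKu} proved Lipschitz stability in Wasserstein distance for well-separated supports. Diab and Batenkov \cite{DB} determined the singular values of clustered multivariate Vandermonde matrices, and suggested on that basis that generic clusters are easier to resolve than collinear ones. For infinitesimal perturbations, \cite[Proposition 4.3]{NLRH2} expresses the exponent through the rank of a Jacobian.

\textbf{Aim and contributions.} Let $\kappa_*$ be the least $L^1$ distance from one of the densities $\phi_3(\cdot-\theta_j^*)$ to the linear span of the others. This is the conditioning of a linear problem, that of finding the weights when the centers are known. We show that it also controls the nonlinear problem, globally.
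\begin{itemize}
\item \emph{Every configuration.} We prove $C_1\gtrsim\sqrt{\pmin}\,\kappa_*^2$ and $C_2\gtrsim\kappa_*^2$, and a local bound with no weight factor (Theorems~\ref{thm:exact} and~\ref{thm:over}). These hold already in total variation, with constants polynomial in $k_*$ and the radius of $\Theta$. Conversely, $C_1\lesssim\kappa_*$ (Theorem~\ref{thm:converse}). Both powers of $\kappa_*$ are attained.
\item \emph{Worst-case clusters.} In each regime of \cite{NLRH} we obtain the optimal exponents of $\sep$ and $\pmin$ (Theorems~\ref{thm:cluster} and~\ref{thm:overcluster}).
\item \emph{Generic clusters.} For $d\ge2$ and almost all shapes and weights, the exact exponent of $C_1$ is $m-1$, where $m\ge3$ is least with $\binom{m+d}{d}>\smax(d+1)$. Explicit borderline sizes are excepted (Theorem~\ref{thm:generic}). For $100$ merging centers in $\R^3$, the exponent is $11$, whereas \cite{NLRH} gives $199$.
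\end{itemize}

The proofs of the general bounds replace the Hermite interpolation polynomials of \cite{NLRH} by sums of products of three bounded functions. Such products are accessible because one Gaussian observation can be split into three independent noisier ones. This splitting is a standard device (see \cite{NDGW}), as is the use of three conditionally independent views in mixture models \cite{AHK}. What we add is a set of interpolation formulas that turn such products into transport bounds with no loss in the exponent. The generic result also uses a theorem of Chiantini, Ottaviani and Vannieuwenhoven \cite{COV}.

\begin{table}[ht]
\centering
\caption{The factor multiplying $W_1$ (exact-specified) or $W_2^2$ (over-specified) in the lower bound for $d_H$. In the last column, $s=\smax$ in the multi-cluster regime and $s=k_*$ otherwise.}\label{tab}
\medskip
\renewcommand{\arraystretch}{1.4}
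\begin{tabular}{lcccc}
\toprule
 & Single-cluster \cite{NLRH} & Multi-cluster \cite{NLRH} & Unstructured \cite{NLRH} & Here (sharp)\\
\midrule
Exact, local & $\sep^{2k_*-1}$ & $\sep^{2\smax-1}$ & $\sep^{4k_*-3}$ & $\sep^{2s-2}$\\
Exact, global & $\pmin\sep^{2k_*-1}$ & $\pmin\sep^{2\smax-1}$ & $\pmin\sep^{4k_*-3}$ & $\sqrt{\pmin}\,\sep^{2s-2}$\\
Over-specified & $\sep^{2k_*-2}$ & $\sep^{2\smax-2}$ & $\sep^{4k_*-3}$ & $\sep^{2s-2}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

\textbf{Notation.} For a probability measure $G$, let $p_G=G*\phi_1$. We use
\[
d_H^2(p,q)=\tfrac12\int(\sqrt p-\sqrt q)^2,\qquad V(G,G_*)=\|p_G-p_{G_*}\|_1\le 3\,d_H(p_G,p_{G_*}).
\]
Thus every lower bound on $V$ is also a Hellinger bound. By Kantorovich--Rubinstein duality, $W_1(G,G_*)$ is the supremum of $\int f\,d(G-G_*)$ over $1$-Lipschitz $f$ with $f(0)=0$. Unless we say otherwise, the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $k_*$, $k$ and $R$.

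\textbf{Assumptions.} The following hold throughout.

\emph{(A.1) $\Theta$ is the closed Euclidean ball of radius $R\ge1$ about the origin.}

\emph{(A.2) $k_*\ge2$, the true weights are positive, and the true centers are distinct interior points of $\Theta$.}

Interior points are needed only for upper bounds on $C_1$ and $C_2$. A general known covariance matrix reduces to $I_d$ by a linear change of variables.

The next proposition is the usual density bound. Appendix~\ref{app:density} proves it with the dependence on all parameters made explicit.

\begin{proposition}\label{prop:density}
Let $k\ge k_*$ and $n\ge2$. With probability at least $1-1/n$,
\[
d_H(p_{\widehat G_n},p_{G_*})\le\varepsilon_n:=C\sqrt{kd\log(nkdR)/n},
\]
where $C$ is a numerical constant.
\end{proposition}

\begin{definition}
The \emph{independence constant} of a measure $G$ with support $\{x_1,\dots,x_k\}$ is
\[
\kappa(G)=\min\Big\{\Big\|\sum_{j}u_j\phi_3(\cdot-x_j)\Big\|_1:\ u\in\R^k,\ \max_j|u_j|=1\Big\}.
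\]
It lies in $(0,1]$ and does not depend on the weights. We put $\kappa_*=\kappa(G_*)$.
\end{definition}

To speak of the exponent of a given shape, we let clusters shrink without deforming.

\begin{definition}
Fix distinct interior points $c_1,\dots,c_{k_0}$ of $\Theta$. For each $a$, fix a \emph{shape} $Z_a=\{z_{a,1},\dots,z_{a,s_a}\}\subset\R^d$, with $\smax=\max_as_a\ge2$. Fix also positive weights $\pi_{a,j}$ of total sum one. The corresponding \emph{shrinking family} is
\[
G_h=\sum_{a,j}\pi_{a,j}\,\delta_{c_a+hz_{a,j}},\qquad h\downarrow0 .
\]
Its \emph{interpolation degree} $t$ is the least integer such that, on each $Z_a$, every function is the restriction of a polynomial of degree at most $t$.
\end{definition}

Statements about $G_h$ hold for all small $h$, with constants that may depend on the fixed data. In particular $\sep\asymp h$.

\begin{proposition}\label{prop:kappa}
(a) Suppose that for each $j$, the centers other than $\theta_j^*$ are covered by $N$ affine hyperplanes at distances $\rho_{j,1},\dots,\rho_{j,N}>0$ from $\theta_j^*$. Then $\kappa_*\ge\frac15\min_j\prod_{i\le N}\min\{1,\rho_{j,i}/(2N)\}$. In particular,
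\begin{equation}\label{eq:product}
\kappa_*\ge\frac15\min_j\prod_{l\ne j}\min\Big\{1,\frac{\|\theta_j^*-\theta_l^*\|}{2k_*}\Big\}.
\end{equation}
(b) $1-2k_*e^{-\sep^2/24}\le\kappa_*\le\sep/2$.

\noindent(c) $\kappa_*^2\asymp\lambda_{\min}\big([e^{-\|\theta_i^*-\theta_j^*\|^2/2}]_{i,j}\big)$.

\noindent(d) For a shrinking family, $\kappa(G_h)\asymp h^{t}$.
\end{proposition}

Parts (a) and (d) are counterparts for $\kappa$ of known estimates for Fourier and kernel matrices; see \cite{Li} for (a) and \cite{BU,DB} for (d). The proof is in Appendix~\ref{app:prelim}.

Our test functions have the form $U=g*\phi_3$ with $g$ bounded. For such $U$, let $[U]$ be the least possible value of $\|g\|_\infty$. This is a norm, and $[1]=1$. The following lemma explains the choice of variance $3$.

\begin{lemma}\label{lem:three}
For every probability measure $G$ and all test functions $U_1,U_2,U_3$,
\[
\Big|\int U_1U_2U_3\,d(G-G_*)\Big|\le[U_1]\,[U_2]\,[U_3]\;V(G,G_*).
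\]
\end{lemma}

\section{Exact-specified Setting}

We begin with arbitrary configurations, since the bounds for clusters follow from that case.

\subsection{Unstructured Regime}

\begin{theorem}\label{thm:exact}
(a) (Weight-free bound) For every $k\ge1$ and every $G\in\cG_k$,
\[
V(G,G_*)\ge\frac{\kappa(G)\,\kappa_*}{20\,R\,k\,k_*}\,W_1(G,G_*).
\]
(b) (Local bound) If $G\in\cG_{k_*}$ and $W_1(G,G_*)\le\pmin\kappa_*/k_*$, then
\[
V(G,G_*)\ge\frac{\kappa_*^2}{40\,R\,k_*^2}\,W_1(G,G_*).
\]
(c) (Global bound) For every $G\in\cG_{k_*}$,
\[
V(G,G_*)\ge\frac{\sqrt{\pmin}\;\kappa_*^2}{64\,R\,k_*^2}\,W_1(G,G_*).
\]
\end{theorem}

The proof is in Appendix~\ref{app:exact}. The dimension appears in none of the three bounds. Proposition~\ref{prop:density} now yields the following rates.

\begin{corollary}\label{cor:mle}
Let $k=k_*$ and $n\ge2$. With probability at least $1-1/n$:

\noindent(a) (Global rate) $W_1(\widehat G_n,G_*)\le192\,Rk_*^2\,(\pmin)^{-1/2}\kappa_*^{-2}\,\varepsilon_n$.

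\noindent(b) (Local rate) If the bound in (a) is at most $\pmin\kappa_*/k_*$, then $W_1(\widehat G_n,G_*)\le120\,Rk_*^2\,\kappa_*^{-2}\,\varepsilon_n$.
\end{corollary}

A small value of $\kappa_*$ is an obstruction at every $G_*$, as the next theorem shows. Its proof is in Appendix~\ref{app:converse}.

\begin{theorem}\label{thm:converse}
(a) For every $G_*$, we have $\sqrt{\pmin}\,\kappa_*^2\lesssim C_1(G_*)\lesssim\kappa_*$.

\noindent(b) There is a numerical constant $\gamma>0$ with the following property. For every $G_*$, some $G$ with the same centers and with all weights at least $\pmin/2$ satisfies
\[
W_r^r(G,G_*)\ge\tfrac14\pmin\sep^r\quad(r=1,2),\qquad V(G,G_*)\le k_*\kappa_*^{\gamma}.
\]
\end{theorem}

\begin{remark}
(1) These results remain informative when $k_*$ grows. Suppose that $d$, $R$, $1/\pmin$ and $1/\sep$ are bounded by polynomials in $k_*$. If $1/\kappa_*$ is too, the MLE reaches any inverse polynomial accuracy with polynomially many observations. If it is not, then polynomially many observations cannot distinguish the two mixtures in part (b), even when the centers are given.

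(2) If $\sep^2\ge24\log(4k_*)$, then $\kappa_*\ge1/2$ by Proposition~\ref{prop:kappa}(b). If each center is at distance at least $\rho$ from the affine hull of the others, then $\kappa_*\ge\min\{1,\rho/2\}/5$ by Proposition~\ref{prop:kappa}(a). So Corollary~\ref{cor:mle} covers both the well-separated case of \cite{RV} and the linearly independent case of \cite{HK13} with polynomial sample sizes.
\end{remark}

\subsection{Single-cluster and Multi-cluster Regimes}

We say that $G_*$ is \emph{$(s,D_0)$-clustered} if each open ball of radius $D_0$ about a true center contains at most $s$ true centers. The multi-cluster regime of \cite{NLRH} satisfies this with $s=\smax$. Every $G_*$ satisfies it with $s=k_*$ and $D_0=1$. The gaps inside a cluster need not be comparable.

\begin{theorem}\label{thm:cluster}
In (a) and (b), let $G_*$ be $(s,D_0)$-clustered, and let the constants depend also on $D_0$.

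\noindent(a) (Local bound) If $G=\sum_{j\le k_*}\pi_j\delta_{\theta_j}\in\cG_{k_*}$ and $\|\theta_j-\theta_j^*\|\le\sep/4$ for all $j$, then $V(G,G_*)\gtrsim\sep^{2s-2}\,W_1(G,G_*)$.

\noindent(b) (Global bound) For all $G\in\cG_{k_*}$, we have $V(G,G_*)\gtrsim\sqrt{\pmin}\,\sep^{2s-2}\,W_1(G,G_*)$.

\noindent(c) (Sharpness in the separation) If a shape of a shrinking family contains $q\ge2$ collinear points, then $C_1(G_h)\lesssim h^{2q-2}$. This remains true when the infimum is restricted to any neighborhood of $G_h$.

\noindent(d) (Joint sharpness) Let $2\le s\le k_*$. For all small $h,\lambda>0$, there is a $G_*$ with $\pmin\asymp\lambda$, with $s$ centers in a cluster of diameter $\asymp\sep\asymp h$, and with the other centers fixed, such that $C_1(G_*)\lesssim\sqrt{\pmin}\,\sep^{2s-2}$.
\end{theorem}

The proof is in Appendix~\ref{app:cluster}.

\begin{remark}
(1) Part (a) assumes one fitted atom near each true center, as do the proofs of the local bounds in \cite{NLRH}. The example for (d) shows that without this, the weight factor is unavoidable.

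(2) The proof of (c) gives pairs with $d_H\lesssim\lambda h^{2q-1}$ and $W_1\gtrsim\lambda h$ for all small $\lambda$. By Le Cam's two-point argument, no estimator beats the rate $n^{-1/2}h^{-(2q-2)}$ uniformly near $G_h$ once $nh^{4q-2}$ is large.

(3) A shape of $s$ points with affine dimension $r\ge1$ has interpolation degree at most $s-r$. Indeed, extend a given point to an affine basis within the shape. Cover the other $r$ basis points by one hyperplane and each remaining point by its own, always avoiding the given point. By Theorem~\ref{thm:exact} and Proposition~\ref{prop:kappa}(d), a shrinking family therefore has exponent $2\smax-2$ if and only if one of its largest clusters is collinear.
\end{remark}

\subsection{Generic Regime}

For typical shapes, the exponent is given by comparing the number of moments with the number of parameters in the largest cluster.

\begin{theorem}\label{thm:generic}
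Let $d\ge2$. Fix the locations $c_a$ and sizes $s_a$ of the clusters, and let $m$ be the least integer such that
\[
m\ge3\qquad\text{and}\qquad\binom{m+d}{d}>\smax(d+1).
\]
Call $(\smax,d)$ \emph{borderline} if it equals $(9,2)$, $(8,3)$ or $(9,5)$, or if $m\ge4$ and $\binom{m-1+d}{d}=\smax(d+1)$. If $(\smax,d)$ is not borderline, then for Lebesgue almost all shapes and weights,
\[
C_1(G_h)\asymp h^{m-1}.
\]
In the borderline cases, $h^{m}\lesssim C_1(G_h)\lesssim h^{m-2}$ for almost all shapes and weights.
\end{theorem}

The proof is in Appendix~\ref{app:generic}.

\begin{remark}
(1) The lower bound is global. The competing measure may have tiny weights, colliding atoms, or the wrong number of atoms in a cluster. Outside the borderline cases, it gives $W_1(\widehat G_n,G_h)\lesssim h^{-(m-1)}\varepsilon_n$ with probability at least $1-1/n$, for every $n\ge2$.

(2) For fixed $d$ and $\smax\to\infty$, we have $m\sim((d+1)!\,\smax)^{1/d}$.

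(3) Both powers in Theorem~\ref{thm:converse}(a) occur. A single collinear cluster has $C_1\asymp h^{2s-2}\asymp\kappa_*^2$. Six generic points in $\R^4$ have $t=2$ and $m=3$, so $C_1\asymp h^2\asymp\kappa_*$.
\end{remark}

\section{Over-specified Setting}

\subsection{Unstructured Regime}

The bound for $W_2^2$ needs no restriction on the number of atoms of $G$.

\begin{theorem}\label{thm:over}
Let $G$ be any probability measure on $\Theta$, and let $d_0$ be the dimension of the linear span of the supports of $G$ and $G_*$. Then
\[
V(G,G_*)\ge\frac{\kappa_*^2}{3000\,k_*^3\,(R^2+\sqrt{d_0})}\,W_2^2(G,G_*).
\]
Hence for $k\ge k_*$ and $n\ge2$, with probability at least $1-1/n$,
\[
W_2(\widehat G_n,G_*)\le95\,k_*^{3/2}\big(R^2+\sqrt{k+k_*}\big)^{1/2}\,\kappa_*^{-1}\,\varepsilon_n^{1/2}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:over}.

\subsection{Single-cluster and Multi-cluster Regimes}

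\begin{theorem}\label{thm:overcluster}
Let $k>k_*$.

\noindent(a) If $G_*$ is $(s,D_0)$-clustered, then $C_2(G_*)\gtrsim\sep^{2s-2}$, with a constant depending also on $D_0$.

\noindent(b) If a shape of a shrinking family contains $q\ge2$ collinear points, then $C_2(G_h)\lesssim h^{2q-2}$.

\noindent(c) For every $G_*$, we have $\kappa_*^2\lesssim C_2(G_*)\lesssim\kappa_*\sep^{-2}$. In particular, $h^{2t}\lesssim C_2(G_h)\lesssim h^{t-2}$.
\end{theorem}

The proof is in Appendix~\ref{app:overcluster}.

\begin{remark}
(1) In the clustered regimes of \cite{NLRH}, the exponent drops by one under over-specification. The optimal worst-case exponents show no such drop: both equal $2s-2$.

(2) For generic shapes, $t$ is the least integer with $\binom{t+d}{d}\ge\smax$. So the over-specified exponent is also of order $\smax^{1/d}$. For $100$ generic centers in $\R^3$ it is at most $14$, against $198$ in \cite{NLRH}.
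\end{remark}

\section{Proof Sketches}

By duality, there are test functions $\ell_1,\dots,\ell_{k_*}$ with $\ell_i(\theta_j^*)=\delta_{ij}$, $\sum_i\ell_i\equiv1$ and $[\ell_i]\le2/\kappa_*$. Every function that we integrate against $G-G_*$ contains at most two of them in each term. This is the source of the factor $\kappa_*^2$.

\emph{Weight-free bound.} Let $\ell_j'$ be the corresponding functions for the atoms $\theta_j$ of $G$. Given a Lipschitz function $f$, let $a_{ij}$ be a nearly affine function that agrees with $f$ at $\theta_i^*$ and $\theta_j$. Then $\sum_{i,j}\ell_i\ell_j'a_{ij}$ equals $f$ on both supports. Its size does not depend on how close the two supports are to each other.

\emph{Global bounds.} The errors are controlled by $D(\theta)=\sum_j|\ell_j(\theta)|\,\|\theta-\theta_j^*\|$. Up to polynomial factors, $\int D^2dG$ is at most $\eta=V/\kappa_*^2$. For $W_2^2$, a sum $\sum_{i,j}\ell_i\ell_ja_{ij}$ approximates a dual potential to within $8D^2$, which suffices. For $W_1$, the error is $D$ and not $D^2$, so a better estimate is needed. If $G$ has only $k_*$ atoms and $\eta$ is small, the $\ell_j$ form a basis of $L^2(G)$. This improves the bound on $\int D^2dG$ to $\eta^2/\pmin$. The step is a quantitative form of the rank argument for flat moment matrices \cite{CF}.

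\emph{Generic clusters.} A moment of degree $r$ of a cluster of size $h$ enters the density with the factor $h^r$, as is familiar from low signal-to-noise expansions \cite{KB}. Generic uniqueness of Waring decompositions shows that the moments up to degree $m$ determine a cluster stably. A polynomial partition of unity separates the clusters.

\section{Discussion}

The worst-case exponents in the regimes of \cite{NLRH} are now determined, and the constant $\kappa_*$ shows how much better a given configuration behaves. Three questions remain open here. For a special, non-generic shape we locate $C_1$ only between $\kappa_*^2$ and $\kappa_*$, up to the weight factor. Under over-specification we determine the generic exponent only up to an asymptotic factor of two. Finally, our MLE rates multiply the entire separation factor by a power of $d$. The minimax rate in \cite{DWYZ23} separates the two effects, and we do not claim that our rates are optimal in $d$.

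\appendix
\section{Proofs}

We write $V=V(G,G_*)$ and $\eta=V/\kappa_*^2$. The test functions of Lemmas~\ref{lem:cardinal}--\ref{lem:variance} are constructed in Appendix~\ref{app:test}. We often use the bound
\begin{equation}\label{eq:sine}
[\sin(\langle\omega,\cdot\rangle+b)]\le e^{3\|\omega\|^2/2},
\end{equation}
which holds because convolution with $\phi_3$ multiplies this sinusoid by $e^{-3\|\omega\|^2/2}$.

\subsection{Preliminary Results}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:three}]
Write $U_i=g_i*\phi_3$, and let $Y_1,Y_2,Y_3$ be independent with law $N(\theta,3I_d)$. Their mean $\bar Y$ has law $N(\theta,I_d)$. It is independent of the residuals $\xi_i=Y_i-\bar Y$, whose joint law does not depend on $\theta$. Set $g(x)=\E\prod_ig_i(x+\xi_i)$. Then $(g*\phi_1)(\theta)=\E\prod_ig_i(Y_i)=\prod_iU_i(\theta)$. So the integral in the lemma equals $\int g\,(p_G-p_{G_*})$, and $\|g\|_\infty\le\prod_i\|g_i\|_\infty$.
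\end{proof}

The next lemma is a version for signed measures of the moment comparison in \cite{DWYZ23}. It is not used for Theorems~\ref{thm:exact} and~\ref{thm:over}. Let $M_r(\mu)=\int\theta^{\otimes r}d\mu$, measured in the Frobenius norm.

\begin{lemma}\label{lem:mom}
Let $\mu$ be a signed measure on at most $N$ points of $\Theta$, and put $\|\mu\|_\mom=\max_{0\le r<N}\|M_r(\mu)\|$. With constants depending only on $N$ and $R$:

\noindent(a) $\|M_r(\mu)\|\le C^{r}\|\mu\|_\mom$ for all $r\ge0$.

\noindent(b) $\|\mu*\phi_1\|_1\asymp\|\mu*\phi_3\|_1\asymp\|\mu\|_\mom\asymp\big(\iint e^{\langle x,y\rangle}d\mu(x)\,d\mu(y)\big)^{1/2}$.

\noindent(c) If $\mu=G-G_*$, then $d_H(p_G,p_{G_*})\asymp\|\mu\|_\mom$.
\end{lemma}

\begin{proof}
Write $\mu=\sum_{j\le N}u_j\delta_{x_j}$.

(a) Use orthonormal coordinates in the span of the $x_j$, which has dimension at most $N$. Let $b_r$ be the largest value of $|\int\theta^\alpha d\mu|$ over $|\alpha|\le r$. For $r\ge N$ and coordinate indices $i_1,\dots,i_r$, the polynomial $\prod_{j\le N}(\theta_{i_j}-x_{j,i_j})\prod_{j>N}\theta_{i_j}$ vanishes on the support of $\mu$. Expanding it gives $b_r\le(1+R)^Nb_{r-1}$. Since $\|M_r(\mu)\|\le N^{r/2}b_r$, the claim follows.

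(b) Let $F_\tau(x)=\sum_ju_j\exp(\langle x,x_j\rangle/\sqrt\tau-\|x_j\|^2/(2\tau))$, and let $|\cdot|_p$ denote the $L^p$ norm under $N(0,I_d)$. Then $|F_\tau|_1=\|\mu*\phi_\tau\|_1$. For each fixed $\tau$, part (a) gives
\[
|F_\tau|_2^2=\sum_{i,j}u_iu_je^{\langle x_i,x_j\rangle/\tau}=\sum_{r\ge0}\frac{\|M_r(\mu)\|^2}{\tau^r\,r!}\asymp\|\mu\|_\mom^2 .
\]
The Ornstein--Uhlenbeck operator with correlation $3^{-1/2}$ maps $F_{\tau/3}$ to $F_\tau$. By Nelson's theorem \cite{Nel}, it is a contraction from $L^2$ to $L^4$. Thus $|F_\tau|_4\le|F_{\tau/3}|_2\lesssim|F_\tau|_2$. H\"older's inequality $|F|_2^2\le|F|_1^{2/3}|F|_4^{4/3}$ then gives $|F_\tau|_1\asymp|F_\tau|_2$.

(c) The lower bound follows from (b) and $V\le3d_H$. By Jensen's inequality, $p_{G_*}(x)/\phi_1(x)\ge e^{\langle x,\bar\theta\rangle-R^2/2}$, where $\bar\theta$ is the mean of $G_*$. So $|\phi_1/p_{G_*}|_2\le e^{3R^2/2}$, and
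\[
2d_H^2\le\int\frac{(p_G-p_{G_*})^2}{p_{G_*}}\le|F_1|_4^2\;|\phi_1/p_{G_*}|_2\lesssim\|\mu\|_\mom^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:kappa}]
Let $\mu=\sum_lu_l\delta_{\theta_l^*}$, with $u_j=\max_l|u_l|=1$.

(a) Let $L_i$ be the signed distance to the $i$th hyperplane, with $L_i(\theta_j^*)=\rho_{j,i}$. Put $\omega_i=\min\{1/N,\pi/(2\rho_{j,i})\}$ and $U=\prod_i\sin(\omega_iL_i)$. This function vanishes at the other centers, and $U(\theta_j^*)\ge\prod_i\min\{1,\rho_{j,i}/(2N)\}$. It is an average of sinusoids whose frequencies have norm at most one, so $[U]\le e^{3/2}<5$. Hence $U(\theta_j^*)=\int U\,d\mu\le5\|\mu*\phi_3\|_1$. For \eqref{eq:product}, take the hyperplane through each $\theta_l^*$ orthogonal to $\theta_l^*-\theta_j^*$.

(b) The Voronoi cell of $\theta_j^*$ has probability at least $1-k_*e^{-\sep^2/24}$ under $N(\theta_j^*,3I_d)$. It has probability at most $e^{-\sep^2/24}$ under $N(\theta_l^*,3I_d)$ for $l\ne j$. Integrating $\mu*\phi_3$ over the cell gives the lower bound. The upper bound follows from
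\begin{equation}\label{eq:shift}
\|\phi_3(\cdot-x)-\phi_3(\cdot-y)\|_1\le\sqrt{2/(3\pi)}\,\|x-y\|\le\|x-y\|/2.
\end{equation}

(c) Use Lemma~\ref{lem:mom}(b) and $e^{\langle x,y\rangle}=e^{\|x\|^2/2}e^{-\|x-y\|^2/2}e^{\|y\|^2/2}$.

(d) Let $\theta_j^*=c_a+hz$ with $z\in Z_a$. Choose a polynomial $L$ of degree at most $t$ that equals $1$ at $z$ and $0$ on the rest of $Z_a$. Consider
\[
L\Big(\frac{\theta-c_a}{h}\Big)\prod_x\frac{\langle\theta-x,\theta_j^*-x\rangle}{\|\theta_j^*-x\|^2},
\]
where $x$ runs over the centers of the other clusters. Its coefficients are $O(h^{-t})$ and its $\mu$-integral is $1$. So $\kappa(G_h)\gtrsim h^t$ by Lemma~\ref{lem:mom}. Conversely, some $Z_a$ carries a nonzero signed measure that annihilates all polynomials of degree less than $t$. Its image under $z\mapsto c_a+hz$ has moments $O(h^t)$, so $\kappa(G_h)\lesssim h^t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

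Let $f$ be $1$-Lipschitz with $f(0)=0$, so that $|f|\le R$ on $\Theta$. Let $\ell_i$ be the functions of Lemma~\ref{lem:cardinal} for $G_*$.

\subsubsection*{Weight-free bound}
Let $\theta_j$ be the atoms of $G$, and $\ell_j'$ the functions of Lemma~\ref{lem:cardinal} for $G$. By Lemma~\ref{lem:two}, there is a function $a_{ij}$ that agrees with $f$ at $\theta_i^*$ and $\theta_j$ and has $[a_{ij}]\le5R$. Put $Q=\sum_{i,j}\ell_i\ell_j'a_{ij}$. Then
\[
Q(\theta_i^*)=\sum_j\ell_j'(\theta_i^*)f(\theta_i^*)=f(\theta_i^*),\qquad Q(\theta_j)=\sum_i\ell_i(\theta_j)f(\theta_j)=f(\theta_j).
\]
Lemma~\ref{lem:three} therefore gives
\[
\int f\,d(G-G_*)=\int Q\,d(G-G_*)\le kk_*\cdot\frac2{\kappa_*}\cdot\frac2{\kappa(G)}\cdot5R\cdot V.
\]
Taking the supremum over $f$ proves (a).

\subsubsection*{Local bound}
Each $\theta_j^*$ has mass at least $\pmin$, so $G$ has an atom within $\kappa_*/k_*$ of it. Since $\kappa_*/k_*\le\sep/4$, these $k_*$ atoms are distinct and form the whole support of $G$. By \eqref{eq:shift}, $\kappa(G)\ge\kappa_*/2$. Now apply (a).

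\subsubsection*{Global bound}
Put $r_j(\theta)=\|\theta-\theta_j^*\|$ and $D=\sum_j|\ell_j|r_j$.

\step{Step 1 - Reduction to a variance bound.} The function $Q=\sum_jf(\theta_j^*)\ell_j$ equals $f$ at the true centers, and $[Q]\le2k_*R/\kappa_*$. Since $\sum_j\ell_j=1$, we have $|f-Q|\le D$. Writing $\int f\,d(G-G_*)=\int Q\,d(G-G_*)+\int(f-Q)\,dG$, we get
\[
W_1(G,G_*)\le2k_*R\eta+\Big(\int D^2dG\Big)^{1/2}.
\]
As $2+\sqrt{3840}<64$, it suffices to prove
\begin{equation}\label{eq:goal}
\int D^2dG\le3840\,R^2k_*^4\,\eta^2/\pmin .
\end{equation}
The span $S$ of the two supports has dimension $d_0\le2k_*$.

\step{Step 2 - The case $8k_*\eta\ge\pmin$.} We have $R^2+\sqrt{d_0}\le3k_*R^2$. So Lemma~\ref{lem:variance} gives $\int D^2dG\le480R^2k_*^3\eta$. Multiplying by $8k_*\eta/\pmin\ge1$ yields \eqref{eq:goal}.

\step{Step 3 - The case $8k_*\eta<\pmin$.} Let $A_{ij}=\int\ell_i\ell_j\,dG$. By Lemma~\ref{lem:three}, $|A_{ij}-\pi_i^*\delta_{ij}|\le4\eta$. Hence $\lambda_{\min}(A)\ge\pmin-4k_*\eta\ge\pmin/2$. The space $L^2(G)$ has dimension at most $k_*$, so the $\ell_i$ form a basis of it. Thus for every $\psi\in L^2(G)$,
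\begin{equation}\label{eq:basis}
\int\psi^2dG=b^\top A^{-1}b\le\frac2{\pmin}\sum_ib_i^2,\qquad\text{where } b_i=\int\psi\,\ell_i\,dG.
\end{equation}
Let $v$ run through an orthonormal basis of $S$, and put
\[
\psi_{j,v}(\theta)=\ell_j(\theta)\sin\frac{\langle v,\theta-\theta_j^*\rangle}{2R}.
\]
This function vanishes at every true center. By Lemma~\ref{lem:three} and \eqref{eq:sine}, $|\int\psi_{j,v}\ell_i\,dG|\le4e^{3/8}\eta\le6\eta$. So \eqref{eq:basis} gives $\int\psi_{j,v}^2dG\le72k_*\eta^2/\pmin$.

Since $|\sin x|\ge5|x|/6$ for $|x|\le1$, we have $\ell_j^2r_j^2\le6R^2\sum_v\psi_{j,v}^2$ on $S\cap\Theta$. Therefore
\[
\int D^2dG\le k_*\sum_j\int\ell_j^2r_j^2\,dG\le k_*^2\cdot6R^2\cdot2k_*\cdot\frac{72k_*\eta^2}{\pmin}=\frac{864R^2k_*^4\eta^2}{\pmin}.
\]
This proves \eqref{eq:goal}.\qed

\subsection{Proof of Theorem~\ref{thm:converse}}\label{app:converse}

Let $u$ attain the minimum defining $\kappa_*$, and put $\mu=\sum_ju_j\delta_{\theta_j^*}$.

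\step{Step 1 - Moving the centers.} The lower bound in (a) is Theorem~\ref{thm:exact}(c). For the upper bound, fix a unit vector $v$ and move each center $\theta_j^*$ by $\lambda u_jv/\pi_j^*$. For small $\lambda>0$, the resulting measure $G$ has $W_1(G,G_*)\ge\lambda\sum_j|u_j|\ge\lambda$. Differentiating the moments in $\lambda$ gives
\[
\|M_r(G-G_*)\|\le\lambda r\|M_{r-1}(\mu)\|+O(\lambda^2).
\]
By Lemma~\ref{lem:mom}, $\|M_{r-1}(\mu)\|\lesssim\kappa_*$ for $1\le r<2k_*$, and so $d_H\lesssim\lambda\kappa_*+O(\lambda^2)$. Letting $\lambda\to0$ proves (a).

\step{Step 2 - From variance $3$ to variance $1$.} We claim that
\begin{equation}\label{eq:continuation}
\|\mu*\phi_1\|_1\le2k_*^2\kappa_*^\gamma
\end{equation}
for a numerical $\gamma\in(0,1)$. Fix $j$ and $T\ge0$. Put $b_l=\theta_l^*-\theta_j^*$ and $E_j=\{x:\langle x,b_l\rangle\le T\|b_l\|\text{ for all }l\}$. For $Y\sim N(0,I_d)$, we have $\mathbb P(Y\notin E_j)\le k_*e^{-T^2/2}$. For complex $z$, define
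\[
F(z,x)=\sum_lu_le^{z\langle x,b_l\rangle-z^2\|b_l\|^2/2},\qquad\Psi(z)=\E\big[F(z,Y)\operatorname{sign}F(1,Y)\,\mathbf 1_{E_j}(Y)\big].
\]
The function $\Psi$ is entire, and $\Psi(1)=\int_{\theta_j^*+E_j}|\mu*\phi_1|$.

For real $z\in(0,3^{-1/2}]$, we have $|\Psi(z)|\le\|\mu*\phi_{1/z^2}\|_1\le\kappa_*$, because convolution with a density contracts $L^1$. For $|\arg z|\le\pi/6$ and $x\in E_j$, each exponent in $F$ has real part at most $T|z|\|b_l\|-|z|^2\|b_l\|^2/4\le T^2$. So $|\Psi|\le k_*e^{T^2}$ in that sector.

Consider the domain $\{0<|z|<2,\ |\arg z|<\pi/6\}\setminus(0,3^{-1/2}]$. Let $3\gamma\in(0,1)$ be the harmonic measure of its slit, seen from the point $1$. As $\log|\Psi|$ is subharmonic, $\Psi(1)\le k_*e^{T^2}\kappa_*^{3\gamma}$. Sum this over $j$. Outside $\bigcup_j(\theta_j^*+E_j)$, bound $|\mu*\phi_1|$ by $\sum_j\phi_1(\cdot-\theta_j^*)$. This gives
\[
\|\mu*\phi_1\|_1\le k_*^2e^{T^2}\kappa_*^{3\gamma}+k_*^2e^{-T^2/2}.
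\]
The choice $e^{-T^2/2}=\kappa_*^\gamma$ proves \eqref{eq:continuation}.

\step{Step 3 - Moving the weights.} The total mass $\sigma=\sum_ju_j$ satisfies $|\sigma|\le\kappa_*$. Choose $j$ with $|u_j|=1$ and any $l\ne j$, and set
\begin{equation}\label{eq:weights}
G=G_*+\tfrac14\pmin\,(\mu-\sigma\delta_{\theta_l^*}).
\end{equation}
This is a probability measure with weights at least $\pmin/2$. The weight of $\theta_j^*$ has changed by $\pmin/4$, so $W_r^r(G,G_*)\ge\pmin\sep^r/4$. Since $\pmin\le1/k_*$, \eqref{eq:continuation} gives $V\le(2k_*^2\kappa_*^\gamma+\kappa_*)/(4k_*)\le k_*\kappa_*^\gamma$.\qed

\subsection{Proof of Theorem~\ref{thm:cluster}}\label{app:cluster}

\step{Step 1 - Lower bounds.} By \eqref{eq:product}, $\kappa_*\gtrsim\sep^{s-1}$. Part (b) follows from Theorem~\ref{thm:exact}(c). In part (a), $\|\theta_i-\theta_j\|\ge\|\theta_i^*-\theta_j^*\|/2$, so \eqref{eq:product} also gives $\kappa(G)\gtrsim\sep^{s-1}$. Now apply Theorem~\ref{thm:exact}(a).

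\step{Step 2 - Modifying one cluster.} Let $\nu$ and $\nu'$ be finitely supported positive measures of equal mass. Suppose that $G\in\cG_k$ is obtained from $G_*$ by replacing the image of $\nu$ under $z\mapsto c+hz$ with the image of $\nu'$, where $c\in\Theta$. Lemma~\ref{lem:mom}(c) with the binomial formula, and duality, give
\begin{equation}\label{eq:dilate}
d_H(p_G,p_{G_*})\lesssim\sum_{i<k+k_*}h^i\|M_i(\nu'-\nu)\|,\qquad W_1(G,G_*)=h\,W_1(\nu',\nu).
\end{equation}

\step{Step 3 - Proof of (c).} We use moment matching, as in \cite{HK18,WY20}. Identify the line with $\R$, and let $\nu$ be the measure formed by the $q$ collinear points and their weights. Consider the map from the $2q$ weights and locations to the moments of degrees $0,\dots,2q-1$. Its Jacobian is invertible, because a polynomial of degree at most $2q-1$ with $q$ double zeros is zero.

By the inverse function theorem, there is a smooth curve $\nu_\lambda$ of $q$-atomic positive measures with $\nu_0=\nu$, along which the moment of degree $2q-1$ increases by $\lambda$ and the lower moments are constant. Then $W_1(\nu_\lambda,\nu)\gtrsim\lambda$, and every moment changes by $O(\lambda)$. By \eqref{eq:dilate}, $d_H\lesssim\lambda h^{2q-1}$ and $W_1\gtrsim\lambda h$ for all small $\lambda>0$.

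\step{Step 4 - Proof of (d).} On $\R$, let $\nu_0=\sum_{j=1}^{s-1}\delta_j$. Obtain $\nu_\lambda'$ from it by replacing $\delta_1$ with $\frac12(\delta_{1-\sqrt\lambda}+\delta_{1+\sqrt\lambda})$. The moments of $\nu'_\lambda$ are polynomials in $\lambda$.

Consider the map from $(w_1,\dots,w_s,z_1,\dots,z_{s-1})$ to the moments of degrees $0,\dots,2s-2$ of $\sum_{j<s}w_j\delta_{z_j}+w_s\delta_s$. Its Jacobian at $\nu_0$ is invertible, because a polynomial of degree at most $2s-2$ with $s-1$ double zeros and one further zero is zero. So there is a smooth curve $\nu_\lambda$ of measures of this form that has the same moments as $\nu'_\lambda$ up to degree $2s-2$. Integrating $p(z)=\prod_{j<s}(z-j)^2$ against both measures gives
\[
w_s\,p(s)=\tfrac12p''(1)\lambda+O(\lambda^2).
\]
Hence $w_s$ is positive and of order $\lambda$.

Map both measures into $\Theta$ by $z\mapsto hze_1$, add to both the same $k_*-s$ fixed unit masses away from the origin, and divide by $k_*-1$. Let $G_*$ come from $\nu_\lambda$ and $G$ from $\nu'_\lambda$. Both have $k_*$ atoms, and $\pmin\asymp\lambda$. By \eqref{eq:dilate}, $d_H\lesssim\lambda h^{2s-1}$. Since $z_1=1+O(\lambda)$, a fixed amount of the mass of $G$ is at distance $\gtrsim h\sqrt\lambda$ from the support of $G_*$. So $d_H/W_1\lesssim\sqrt\lambda\,h^{2s-2}$.\qed

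\subsection{Proof of Theorem~\ref{thm:generic}}\label{app:generic}

For $\xi=(w_j,z_j)_{j\le s}\in\mathbb C^{s(d+1)}$, define the moment map $\Phi_r(\xi)=(\sum_jw_jz_j^\alpha)_{|\alpha|\le r}$.

We use the following result \cite[Theorem 1.1]{COV}. Suppose that
\begin{equation}\label{eq:cov}
r\ge3,\qquad s(d+1)<\binom{r+d}{d},\qquad(r,d,s)\notin\{(6,2,9),(4,3,8),(3,5,9)\}.
\end{equation}
Then a general complex form of degree $r$ and rank $s$ in $d+1$ variables is a sum of $s$ $r$th powers of linear forms in exactly one way, up to the order of the summands.

\begin{lemma}\label{lem:stable}
Assume \eqref{eq:cov}. For every $\xi$ outside a proper algebraic subset of $\mathbb C^{s(d+1)}$, there are $\delta,C>0$ with the following property. Every $\xi'\in\mathbb C^{s(d+1)}$ with $\|\Phi_r(\xi')-\Phi_r(\xi)\|\le\delta$ satisfies, after relabeling,
\[
\|\xi'-\xi\|\le C\,\|\Phi_r(\xi')-\Phi_r(\xi)\|.
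\]
\end{lemma}

\begin{proof}
Up to multinomial factors, $\Phi_r(\xi)$ lists the coefficients of the form $\sum_jw_j(T_0+\sum_iz_{j,i}T_i)^r$. So the Zariski closure $\mathcal Y$ of the image of $\Phi_r$ is the closure of the set of forms of rank $s$. A nonzero summand determines its pair $(w_j,z_j)$. By the cited theorem, the fiber through a general $\xi$ therefore consists of the relabelings of $\xi$.

It follows that $\dim\mathcal Y=s(d+1)$, so the differential of $\Phi_r$ is injective at a general $\xi$. It also follows that each coordinate of $\xi$ is algebraic over the function field of $\mathcal Y$. That is, it satisfies a polynomial equation whose coefficients are polynomials in $\Phi_r(\xi)$, with a leading coefficient that is not identically zero. Take $\xi$ general enough that these leading coefficients are nonzero too.

Suppose that $\Phi_r(\xi_n)\to\Phi_r(\xi)$. The polynomial equations show that $(\xi_n)$ is bounded. All its limit points lie in the fiber through $\xi$, so $\xi_n\to\xi$ after relabeling. Near $\xi$, the injective differential gives the linear estimate.
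\end{proof}

Write $\nu_a=\sum_j\pi_{a,j}\delta_{z_{a,j}}$, and let $\xi_a$ be its parameter vector.

\step{Step 1 - Upper bounds.} If $m=3$, Theorem~\ref{thm:cluster}(c) with $q=2$ gives $C_1(G_h)\lesssim h^2$. Suppose that $m\ge4$, and let $r\ge2$ satisfy $\binom{r-1+d}{d}<\smax(d+1)$. For a largest cluster $a$, the differential of $\Phi_{r-1}$ at $\xi_a$ then has a nonzero real kernel vector $(\dot w_j,\dot z_j)_j$. In particular $\sum_j\dot w_j=0$. Let
\[
\nu'=\sum_j(\pi_{a,j}+\lambda\dot w_j)\,\delta_{z_{a,j}+\lambda\dot z_j}.
\]
Choose a smooth Lipschitz $f$ with $\sum_j\big(\dot w_jf(z_{a,j})+\pi_{a,j}\langle\nabla f(z_{a,j}),\dot z_j\rangle\big)>0$. It shows that $W_1(\nu',\nu_a)\gtrsim\lambda$ for small $\lambda>0$. By \eqref{eq:dilate}, $d_H\lesssim\lambda h^r+\lambda^2$ and $W_1\gtrsim\lambda h$. Letting $\lambda\to0$ gives $C_1(G_h)\lesssim h^{r-1}$.

By the minimality of $m$, we may take $r=m$ unless $\binom{m-1+d}{d}=\smax(d+1)$. In that case we take $r=m-1$.

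\step{Step 2 - The generic set.} For the lower bound, let $r=m+1$ if $(\smax,d)$ is $(9,2)$, $(8,3)$ or $(9,5)$, and let $r=m$ otherwise. Each exceptional triple in \eqref{eq:cov} has the largest $s$ allowed by the inequality there, and the three triples have different $d$. Hence $(r,d,s_a)$ satisfies \eqref{eq:cov} for every $a$.

A proper algebraic set contains only a null set of real points. Moreover, the property in Lemma~\ref{lem:stable} is preserved when all weights are multiplied by one positive number. So for almost all shapes and almost all probability weights, every $\xi_a$ has that property. Fix such a choice. Let $G\in\cG_{k_*}$ and $V=V(G,G_h)$. We must show that $W_1(G,G_h)\lesssim Vh^{1-r}$.

\step{Step 3 - Separating the clusters.} By Lemma~\ref{lem:mom}, a polynomial of bounded degree with bounded coefficients has integral $O(V)$ against $G-G_h$. Put $P(\theta)=\prod_{a,j}\|\theta-c_a-hz_{a,j}\|^2$. It vanishes on the support of $G_h$, so $\int P\,dG\lesssim V$.

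Partition $\Theta$ into the Voronoi cells $A_a$ of the points $c_a$. Choose a unit vector $v$ for which the numbers $\langle v,c_a\rangle$ are distinct, and put
\[
p_a(x)=\prod_j\big(x-\langle v,c_a+hz_{a,j}\rangle\big)^2,\qquad q_a=\prod_{b\ne a}p_b .
\]
On $A_a$, the factors of $P$ that belong to other clusters are bounded below. Hence $p_a(\langle v,\theta\rangle)\lesssim P(\theta)$ on $A_a$.

The resultant of $p_a$ and $q_a$ stays away from zero as $h\to0$. So $\alpha_ap_a+\beta_aq_a=1$ for polynomials $\alpha_a,\beta_a$ with bounded degrees and coefficients. Let $\chi_a(\theta)=(\beta_aq_a)(\langle v,\theta\rangle)$. Then $1-\chi_a$ is a bounded multiple of $p_a(\langle v,\theta\rangle)$, and $\chi_a$ is a bounded multiple of $p_b(\langle v,\theta\rangle)$ for each $b\ne a$. Thus $|\chi_a-\mathbf 1_{A_a}|\lesssim P$ on $\Theta$. Integrating $\chi_a(\theta)(\theta-c_a)^\alpha$ against $G-G_h$, we obtain
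\begin{equation}\label{eq:local}
\Big|\int_{A_a}(\theta-c_a)^\alpha\,d(G-G_h)\Big|\lesssim V\qquad(|\alpha|\le r).
\end{equation}

\step{Step 4 - Conclusion.} Let $\nu_a'$ be the image of $G|_{A_a}$ under $\theta\mapsto(\theta-c_a)/h$, and put $\zeta=Vh^{-r}$. By \eqref{eq:local}, the moments of $\nu'_a$ and $\nu_a$ up to degree $r$ differ by $O(\zeta)$. Given a $1$-Lipschitz $f$ with $f(0)=0$, the function $f_a(z)=(f(c_a+hz)-f(c_a))/h$ has the same two properties, and
\[
\int f\,d(G-G_h)=\sum_af(c_a)\,(G-G_h)(A_a)+h\sum_a\int f_a\,d(\nu'_a-\nu_a).
\]
The first sum is $O(V)$ by \eqref{eq:local}. It remains to show that each integral in the second sum is $O(\zeta)$. Fix a small $\delta_0>0$, depending only on the family.

If $\zeta\ge\delta_0$, the integral is at most $\int(1+\|z\|^2)\,d(\nu'_a+\nu_a)\lesssim1+\zeta\lesssim\zeta$.

If $\zeta<\delta_0$, consider any $a$ for which $\nu'_a$ has at most $s_a$ atoms. Pad it with zero weights to a parameter vector $\xi'_a$. Lemma~\ref{lem:stable} gives $\|\xi'_a-\xi_a\|\lesssim\zeta$ after relabeling, and for small $\delta_0$ this excludes zero weights. So every cell $A_a$ contains at least $s_a$ atoms of $G$. Since $\sum_as_a=k_*$, it contains exactly $s_a$. Hence $\|\xi'_a-\xi_a\|\lesssim\zeta$ for all $a$, which gives the required bound.\qed

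\subsection{Proof of Theorem~\ref{thm:over}}\label{app:over}

Let $\ell_j$, $r_j$ and $D$ be as in Appendix~\ref{app:exact}, and put $B=R^2+\sqrt{d_0}$. Let $c(\theta)$ be the least index of a true center nearest to $\theta$, and let $G'$ be the image of $G$ under $\theta\mapsto\theta^*_{c(\theta)}$.

\step{Step 1 - Transport to the nearest center.} Since $\sum_j|\ell_j|\ge1$, we have $\min_jr_j\le D$. Lemma~\ref{lem:variance} gives
\[
W_2^2(G,G')\le\int D^2dG\le160\,k_*^2B\eta .
\]

\step{Step 2 - A dual potential on the centers.} Let $\varrho(i,j)$ be the least sum of squared edge lengths over paths from $\theta_i^*$ to $\theta_j^*$ through true centers. This is a metric. By the Cauchy--Schwarz inequality, $\varrho(i,j)\le\|\theta_i^*-\theta_j^*\|^2\le k_*\varrho(i,j)$. Kantorovich--Rubinstein duality for $\varrho$ provides numbers $f_j$ with $f_1=0$ and $|f_i-f_j|\le\|\theta_i^*-\theta_j^*\|^2$ such that
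\[
W_2^2(G',G_*)\le k_*\int F\,d(G-G_*),\qquad\text{where }F(\theta)=f_{c(\theta)}.
\]

\step{Step 3 - Approximating the potential.} Apply Lemma~\ref{lem:two} with $L=\|\theta_i^*-\theta_j^*\|$. It gives a $2L$-Lipschitz function $a_{ij}$ with $a_{ij}(\theta_i^*)=f_i$, $a_{ij}(\theta_j^*)=f_j$ and $[a_{ij}]\le12R^2$. We claim that
\[
|a_{ij}-F|\le8\,r_ir_j .
\]
Fix $\theta$. By symmetry, assume that $r_i\le r_j$ there. Then $L\le2r_j$, so $|a_{ij}(\theta)-f_i|\le2Lr_i\le4r_ir_j$. Also $|f_i-F(\theta)|\le(r_i+r_{c(\theta)})^2\le4r_i^2\le4r_ir_j$. This proves the claim.

Put $Q=\sum_{i,j}\ell_i\ell_ja_{ij}$. Since $\sum_{i,j}\ell_i\ell_j=1$, the claim gives $|Q-F|\le8D^2$. In particular, $Q=F$ at the true centers. By Lemmas~\ref{lem:three} and~\ref{lem:variance},
\[
\int F\,d(G-G_*)\le\int Q\,d(G-G_*)+8\int D^2dG\le48k_*^2R^2\eta+1280k_*^2B\eta .
\]

\step{Step 4 - Conclusion.} Combining the three steps,
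\[
W_2^2(G,G_*)\le2W_2^2(G,G')+2W_2^2(G',G_*)\le(320+2656)\,k_*^3B\eta .
\]
The rate for the MLE follows from Proposition~\ref{prop:density} and $d_0\le k+k_*$.\qed

\subsection{Proof of Theorem~\ref{thm:overcluster}}\label{app:overcluster}

Part (a) and the lower bounds in (c) follow from Theorem~\ref{thm:over} and Proposition~\ref{prop:kappa}. For the upper bounds in (c), take $G$ from \eqref{eq:weights}. It has $W_2^2\ge\pmin\sep^2/4$ and $\|(G-G_*)*\phi_3\|_1\le\pmin\kappa_*/2$. By Lemma~\ref{lem:mom}, $d_H\lesssim\pmin\kappa_*$.

For (b), let $\nu$ be as in Step 3 of Appendix~\ref{app:cluster}, and let $z_0$ be a point of the same line that is not in the shape. The invertible Jacobian from that step gives a smooth curve $\nu_\lambda$ of $q$-atomic measures, with $\nu_0=\nu$, such that $\nu_\lambda+\lambda\delta_{z_0}$ and $\nu$ have equal moments up to degree $2q-1$. Replacing $\nu$ by $\nu_\lambda+\lambda\delta_{z_0}$ yields $G\in\cG_{k_*+1}$, and $d_H\lesssim\lambda h^{2q}$ by \eqref{eq:dilate}. The new atom has mass $\lambda$ and is at distance $\gtrsim h$ from every true center. So $W_2^2\gtrsim\lambda h^2$.\qed

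\section{Test Functions}\label{app:test}

\subsection{Cardinal test functions}

\begin{lemma}\label{lem:cardinal}
Let $G$ have support $\{x_1,\dots,x_k\}$. There are test functions $\ell_1,\dots,\ell_k$ with $\ell_i(x_j)=\delta_{ij}$, $\sum_i\ell_i\equiv1$ and $[\ell_i]\le2/\kappa(G)$.
\end{lemma}

\begin{proof}
On the span of the functions $\phi_3(\cdot-x_j)$ in $L^1$, the $i$th coefficient is a linear functional of norm at most $1/\kappa(G)$. By the Hahn--Banach theorem, it is represented by some $g_i$ with $\|g_i\|_\infty\le1/\kappa(G)$. So $U_i=g_i*\phi_3$ satisfies $U_i(x_j)=\delta_{ij}$. Put $\ell_i=U_i+(1-\sum_jU_j)/k$. These functions sum to one, take the same values as the $U_i$ at the atoms, and satisfy
\[
[\ell_i]\le\frac{2(k-1)}{k\,\kappa(G)}+\frac1k\le\frac2{\kappa(G)}.\qedhere
\]
\end{proof}

\subsection{Two-point test functions}

\begin{lemma}\label{lem:two}
Let $x,y\in\Theta$, $L\ge0$ and $|\alpha-\beta|\le L\|x-y\|$. There is a $2L$-Lipschitz test function $a$ with $a(x)=\alpha$, $a(y)=\beta$ and $[a]\le|\alpha|+4RL$.
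\end{lemma}

\begin{proof}
If $x=y$, take a constant. Otherwise let $v=(y-x)/\|y-x\|$ and
\[
a(\theta)=\alpha+\frac{\beta-\alpha}{\sin(\|y-x\|/(2R))}\,\sin\frac{\langle v,\theta-x\rangle}{2R}.
\]
Since $\sin u\ge5u/6$ on $[0,1]$, the coefficient of the sine is at most $12RL/5$ in absolute value. The Lipschitz bound follows, and \eqref{eq:sine} gives $[a]\le|\alpha|+\frac{12}5e^{3/8}RL\le|\alpha|+4RL$.
\end{proof}

\subsection{Variance test function}

\begin{lemma}\label{lem:variance}
Let $G$ be a probability measure on $\Theta$, and let the supports of $G$ and $G_*$ span a subspace $S$ of dimension $d_0$. Let $\ell_j$ be the functions of Lemma~\ref{lem:cardinal} for $G_*$, and put $D(\theta)=\sum_j|\ell_j(\theta)|\,\|\theta-\theta_j^*\|$. Then
\[
\int D^2dG\le160\,k_*^2\,(R^2+\sqrt{d_0})\,V(G,G_*)/\kappa_*^2 .
\]
\end{lemma}

\begin{proof}
Put $B=R^2+\sqrt{d_0}$, $\omega=1/(6B)$ and $b=\omega/(1+36\omega^2)\in[\omega/2,\omega]$. Let $\Pi$ be the orthogonal projection onto $S$. Fix $j$ and write $r=\|\Pi(\theta-\theta_j^*)\|$. For $Y\sim N(\theta,3I_d)$, a Gaussian integral gives
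\[
(1-6i\omega)^{d_0/2}\,\E\,e^{i\omega\|\Pi(Y-\theta_j^*)\|^2}=\exp\frac{i\omega r^2}{1-6i\omega}=e^{-6\omega br^2}e^{ibr^2}.
\]
The prefactor has modulus $(1+36\omega^2)^{d_0/4}\le e^{1/4}$. Taking imaginary parts shows that
\[
q_j(\theta)=\frac5\omega\,e^{-6\omega br^2}\sin(br^2)
\]
is a test function with $[q_j]\le30e^{1/4}B\le40B$. Clearly $q_j(\theta_j^*)=0$. For $\theta\in S\cap\Theta$, we have $br^2\le2/3$ and $6\omega\le1$, so
\[
q_j(\theta)\ge5\cdot e^{-2/3}\cdot\tfrac56\cdot\tfrac12\,r^2\ge\|\theta-\theta_j^*\|^2 .
\]
Hence $D^2\le k_*\sum_j\ell_j^2q_j$ on the support of $G$. Each $\ell_j^2q_j$ vanishes on the support of $G_*$. So Lemma~\ref{lem:three} bounds its $G$-integral by $(2/\kappa_*)^2\cdot40B\cdot V(G,G_*)$.
\end{proof}

\section{Density Estimation Rate}\label{app:density}

We prove Proposition~\ref{prop:density} by the standard upper-bracket argument; compare \cite{WS}. Let $\delta=1/(8n^2kd)$, and take a $\delta$-net of $\Theta$ with at most $(3R/\delta)^d$ points. Consider the functions
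\[
g(x)=\sum_{i=1}^kw_i\,\phi_1(x-y_i)\,e^{\delta\|x-y_i\|},
\]
where the $y_i$ lie in the net and the $w_i$ are nonnegative multiples of $\delta$ with sum at most $1+k\delta$. Their number $N$ is at most $(3R/\delta)^{kd}(3/\delta)^k$. Every $p_G$ with $G\in\cG_k$ lies below one of them: round the weights up and move the atoms to the net. By Gaussian concentration of the norm,
\[
\int g\le(1+k\delta)\,e^{\delta\sqrt d+\delta^2/2}\le1+n^{-2}.
\]

By Markov's inequality and a union bound, with probability at least $1-1/n$, all these $g$ satisfy
\[
\prod_{i=1}^n\sqrt{g(X_i)/p_{G_*}(X_i)}\le nN\Big(\int\sqrt{g\,p_{G_*}}\Big)^n .
\]
Choose $g\ge p_{\widehat G_n}$. The left side is then at least $1$, because $G_*\in\cG_k$. Also,
\[
\int\sqrt{g\,p_{G_*}}\le\int\sqrt{p_{\widehat G_n}p_{G_*}}+\Big(\int(g-p_{\widehat G_n})\Big)^{1/2}\le1-d_H^2(p_{\widehat G_n},p_{G_*})+\frac1n .
\]
Therefore $n\,d_H^2(p_{\widehat G_n},p_{G_*})\le1+\log(nN)$, which is at most a numerical multiple of $kd\log(nkdR)$.\qed

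\end{document}
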